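# A $c\mu$-Rule for Insensitive State-Dependent Admission Policies in Loss Queueing Models

Claude

*Autonomous unpublished manuscript*

We study a loss system with $c$ servers and any number of Poisson groups of customers, each with its own reward and its own general service time. Carrizosa, Conde and Muñoz-Márquez proved that the best static admission policy is a $c\mu$-rule. We extend their theorem to the larger class of balanced, or insensitive, state-dependent policies. Within this class, an optimal policy admits in each state the groups whose reward per unit service time exceeds a threshold, and the threshold is monotone in the state. We determine the largest possible gain over static policies and describe the optimal rule explicitly for three groups and for two servers. The restriction to balanced policies cannot be dropped: for every $c\ge 80$ there is a two-group Markovian system in which unrestricted optimal control ranks the groups in opposite orders in two recurrent states.

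(*Multichannel Queues; Admission Control; Insensitivity; Optimization*)

## 1. Introduction

When customers differ in what they pay and in how long they hold a server, a loss system may profit from rejecting some of them while servers are idle. Carrizosa et al. (1998) considered static policies, which give each group a fixed admission probability. Their main result (their Theorem 3.4) is that the optimal static policy is a $c\mu$-rule: groups are admitted in decreasing order of reward per unit service time. They left open the extensions to state-dependent policies and to $M/G/1/\infty$ systems.

Such a ranking is optimal among all dynamic policies if there is one server (Lippman and Ross 1971), or if all groups share one exponential service time (Miller 1969). For two groups with different exponential service times, Örmeci et al. (2001) and Savin et al. (2005) obtain threshold structures. They also give sufficient conditions for a group to be *preferred*, that is, admitted whenever a server is idle. For the pricing version of the model, Besbes et al. (2022) and Elmachtoub and Shi (2023) bound the gain of dynamic over static control by $19/15$.

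The model of Carrizosa et al. specifies only mean service times, and these do not determine the performance of a general state-dependent policy. The policies whose stationary distribution depends only on the means are the *balanced* ones (Bonald and Proutière 2002). They include all static policies and all coordinate convex policies of the stochastic knapsack literature.

Some optimal balanced policy is known to be deterministic (Jonckheere and Mairesse 2010, Comte and Moyal 2025). Its form is known for two groups (Foschini et al. 1981, Ross and Tsang 1989; see also Cello et al. 2015). For more groups, Jordan and Varaiya (1994) give general optimality conditions, and Jordan (1995) proves convexity of the optimal region in a continuous approximation. We know of no earlier result that ranks the groups.

We prove that the $c\mu$-rule is optimal among all balanced policies, for any numbers of groups and servers. The argument also yields the static theorem, and it covers the $M/G/1/\infty$ queue under processor sharing. It adapts the shifting technique of extremal set theory (see Frankl 1987), known in analysis as polarization (see Brock and Solynin 2000). Shifting exchanges two coordinates of equal weight, whereas our groups have unequal loads. We therefore split an equal load off each of two groups, shift these two parts, and merge them back.

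We also show that no fixed ranking need be optimal once unbalanced policies are allowed. Our example has no preferred group. Örmeci and van der Wal (2006) found this behavior with Markov-modulated arrivals, while our example has ordinary Poisson arrivals.

Section 2 formulates the problem. Section 3 contains the main theorem, its consequences and its limits. Section 4 gives explicit forms of the optimal rule, and §5 concludes. The longer proofs are collected in the appendix.

## 2. The Model

There are $c$ identical servers, no waiting room and $n$ groups. The $i$-customers arrive in a Poisson stream of rate $\lambda_i>0$. Their service times are identically distributed with mean $s_i\in(0,\infty)$. All streams and service times are independent. Admitting an $i$-customer instead of rejecting it earns $\Delta_i>0$. The *load* and the *index* of group $i$ are

$$\rho_i=\lambda_is_i,\qquad R_i=\Delta_i/s_i .$$

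The state $x\in\mathbb N^n$, where $\mathbb N=\{0,1,\dots\}$, counts the customers of each group in service. Write $|x|=\sum_i x_i$, and let $e^i$ be the $i$th unit vector.

A policy admits an $i$-customer who finds state $x$ with probability $p_i(x)$. It is *balanced* if

$$\Gamma(x+e^i)=p_i(x)\Gamma(x)\qquad\text{for all }x,i$$

for some function $\Gamma$ with $\Gamma(0)=1$. We identify the policy with $\Gamma$. Thus the balanced policies form the set $\mathcal B$ of coordinatewise nonincreasing functions $\Gamma:\mathbb N^n\to[0,1]$ with $\Gamma(0)=1$ and $\Gamma(x)=0$ for $|x|>c$. Two subclasses will be used.

* *Static* policies have $\Gamma(x)=\prod_i p_i^{x_i}$ for $|x|\le c$.
* *Deterministic* policies have $\Gamma=\mathbf 1_\Omega$. Here $\Omega$ is *coordinate convex*: a nonempty set of states such that $x\in\Omega$ and $0\le y\le x$ imply $y\in\Omega$. A customer is admitted exactly when the new state lies in $\Omega$.

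Under $\Gamma\in\mathcal B$, for any service-time distributions with the given means, the stationary distribution is proportional to

$$w(x)\Gamma(x),\qquad w(x)=\prod_{i=1}^n\frac{\rho_i^{x_i}}{x_i!}.$$

Conversely, a policy $p(\cdot)$ whose stationary distribution is insensitive in this way is balanced. See Bonald and Proutière (2002) and Zachary (2007). Our proofs do not use the converse.

By Little's law, the reward per unit time is the stationary mean of $R\cdot x$. The problem is therefore

$$\max\ F(\Gamma)=\frac{\sum_x w(x)\Gamma(x)\,R\cdot x}{\sum_x w(x)\Gamma(x)},\qquad\text{s.t. }\Gamma\in\mathcal B. \tag{P}$$

Let $g$ be its optimal value, and let $g^S$ be the optimal value over static policies. A static policy earns $\Psi_c(\rho\cdot p)\sum_iR_i\rho_ip_i$, where

$$\Psi_c(t)=\frac{\sum_{k=0}^{c-1}t^k/k!}{\sum_{k=0}^{c}t^k/k!},\qquad \Psi_0=0 .$$

The carried load $t\Psi_m(t)$ is concave in the number of servers $m$ (Messerli 1972).

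ASSUMPTION A1. $R_1>R_2>\cdots>R_n$.

This is no restriction, because groups $i,j$ with equal indices can be pooled. A balanced policy for the pooled system is balanced for the original one and has the same value. Conversely, label each pooled customer $i$ or $j$ independently, with probabilities proportional to $\rho_i$ and $\rho_j$. Averaging $\Gamma$ over the labels gives a balanced policy for the pooled system with the same value.

For $\gamma\in\mathbb R$ put

$$L_\gamma(\Gamma)=\sum_x w(x)\Gamma(x)(R\cdot x-\gamma),$$

which has the sign of $F(\Gamma)-\gamma$. The optimal solutions to (P) are the maximizers of $L_g$, and that maximum is $0$. We write $F(\Omega)$ and $L_\gamma(\Omega)$ when the argument is $\mathbf 1_\Omega$. The next result is known (see Jonckheere and Mairesse 2010, Comte and Moyal 2025).

THEOREM 2.1. *The maximum of $L_\gamma$ over $\mathcal B$ is attained at a coordinate convex set. If $\Gamma$ is a maximizer, so is every set $\{\Gamma>t\}$ with $0\le t<1$. There is a largest coordinate convex set $\Omega^*$ that is optimal for (P).*

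PROOF. The formula $\Gamma=\int_0^1\mathbf 1_{\{\Gamma>t\}}\,dt$ writes $\Gamma$ as a finite convex combination, with positive weights, of its level sets. These are coordinate convex, and $L_\gamma$ is linear. This proves the first two claims. For the last, the identity $L_g(\Omega\cup\Omega')+L_g(\Omega\cap\Omega')=L_g(\Omega)+L_g(\Omega')$ shows that a union of optimal sets is optimal. □

## 3. Optimality Conditions

Fix groups $i\ne j$ and a number $0<\varepsilon<\min(\rho_i,\rho_j)$. Define $w^\circ$ as $w$, with $\rho_i$ and $\rho_j$ both reduced by $\varepsilon$. For $z\in\mathbb N^n$ and $a,b\in\mathbb N$, put

$$z^{ab}=z+ae^i+be^j,\qquad W(z,a,b)=w^\circ(z)\frac{\varepsilon^{a+b}}{a!\,b!}.$$

The following lemma replaces $j$-customers by $i$-customers while keeping the policy balanced. It does not use A1.

LEMMA 3.1. *Let $\Gamma:\mathbb N^n\to[0,1]$ be nonincreasing with $\Gamma(0)=1$. There is a function $\Gamma'$ with the same properties such that, for every finitely supported $\varphi$,*

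$$\sum_x w(x)\big[\Gamma'(x)-\Gamma(x)\big]\varphi(x)
=\sum_z\sum_{a>b}W(z,a,b)\big[\Gamma(z^{ba})-\Gamma(z^{ab})\big]^+\big[\varphi(z^{ab})-\varphi(z^{ba})\big]. \tag{3.1}$$

*In particular,*

$$\sum_{|x|=k}w(x)\Gamma'(x)=\sum_{|x|=k}w(x)\Gamma(x)\qquad\text{for all }k. \tag{3.2}$$

*If $\Gamma\in\mathcal B$, then $\Gamma'\in\mathcal B$. If $\Gamma$ is static, so is $\Gamma'$.*

PROOF. Define

$$H(z,a,b)=\begin{cases}\max\{\Gamma(z^{ab}),\Gamma(z^{ba})\},&a\ge b,\\ \min\{\Gamma(z^{ab}),\Gamma(z^{ba})\},&a\le b.\end{cases}$$

Both expressions are nonincreasing in $(z,a,b)$, and they agree when $a=b$. The two ends of any unit step lie together in $\{a\ge b\}$ or together in $\{a\le b\}$. Hence $H$ is nonincreasing.

Given $x$, independently mark each $i$-customer with probability $\varepsilon/\rho_i$ and each $j$-customer with probability $\varepsilon/\rho_j$. Let $A$ and $B$ be the numbers of marked $i$- and $j$-customers, and let $Z$ be the vector of unmarked customers. Set

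$$\Gamma'(x)=E\,H(Z,A,B).$$

Then $\Gamma'(0)=1$. Adding a customer to $x$, with the other marks unchanged, raises one coordinate of $(Z,A,B)$. So $\Gamma'$ is nonincreasing.

The binomial formula gives $w(x)P(Z=z,A=a,B=b)=W(z,a,b)$ when $x=z^{ab}$. The left side of (3.1) therefore equals

$$\sum_{z,a,b}W(z,a,b)\big[H(z,a,b)-\Gamma(z^{ab})\big]\varphi(z^{ab}).$$

The terms with $a=b$ vanish. For $a>b$ we have $W(z,a,b)=W(z,b,a)$ and

$$H(z,a,b)-\Gamma(z^{ab})=\big[\Gamma(z^{ba})-\Gamma(z^{ab})\big]^+=\Gamma(z^{ba})-H(z,b,a).$$

Pairing $(a,b)$ with $(b,a)$ proves (3.1). The choice $\varphi=\mathbf 1_{\{|x|=k\}}$ gives (3.2). By (3.2), $\Gamma'$ vanishes for $|x|>c$ if $\Gamma$ does.

Finally, let $\Gamma$ be static. If $p_i\ge p_j$, then $\Gamma'=\Gamma$. Otherwise $H(z,a,b)=p_j^ap_i^b\prod_kp_k^{z_k}$ for $|z|+a+b\le c$. Then $\Gamma'$ is static, with

$$p_i'=p_i+\varepsilon(p_j-p_i)/\rho_i,\qquad p_j'=p_j-\varepsilon(p_j-p_i)/\rho_j,$$

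and the other probabilities unchanged. □

LEMMA 3.2. *If $\Gamma$ maximizes $L_\gamma$ over $\mathcal B$ for some $\gamma$, then $\Gamma(x+e^i)\ge\Gamma(x+e^j)$ for all $x$ and all $i<j$.*

PROOF. Apply (3.1) with $\varphi(x)=(R\cdot x-\gamma)\mathbf 1_{\{|x|\le c\}}$. When $a>b$ and $|z|+a+b\le c$,

$$\varphi(z^{ab})-\varphi(z^{ba})=(a-b)(R_i-R_j)>0 .$$

So every term on the right of (3.1) is nonnegative. The left side is $L_\gamma(\Gamma')-L_\gamma(\Gamma)\le0$, so every term vanishes. The term with $(z,a,b)=(x,1,0)$ gives the claim for $|x|<c$. For $|x|\ge c$ both sides are zero. □

We can now prove the main result.

THEOREM 3.1. *Every optimal balanced policy $\Gamma$ satisfies*

$$1=p_1(x)\ge p_2(x)\ge\cdots\ge p_n(x)\qquad\text{whenever }\Gamma(x)>0,\ |x|<c. \tag{3.3}$$

*A deterministic optimal solution to (P) exists, and every such solution $\Omega$ is a $c\mu$-rule: in each state $x\in\Omega$ it admits exactly the groups $1,\dots,\kappa(x)$, for some $\kappa(x)\ge0$. Moreover, $\kappa$ does not decrease when a customer in service leaves or is replaced by one of higher index.*

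PROOF. The inequalities in (3.3) are Lemma 3.2 with $\gamma=g$. Existence follows from Theorem 2.1. For an optimal set $\Omega$, Lemma 3.2 reads

$$x+e^j\in\Omega,\ i<j\quad\Longrightarrow\quad x+e^i\in\Omega. \tag{3.4}$$

This gives the $c\mu$ form. If $x'$ arises from $x$ by a departure or by such a replacement, then $x+e^k\in\Omega$ implies $x'+e^k\in\Omega$, by coordinate convexity or by (3.4). Thus $\kappa(x')\ge\kappa(x)$.

It remains to prove $p_1(x)=1$. By Theorem 2.1 it is enough to do so for an optimal set $\Omega$. Suppose that $x\in\Omega$, $|x|<c$ and $y=x+e^1\notin\Omega$. By (3.4), $x$ is a maximal element of $\Omega$. Also $x\neq0$, because $g>0$. So $\Omega\setminus\{x\}$ is coordinate convex, and $L_g(\Omega\setminus\{x\})\le0=L_g(\Omega)$ gives $R\cdot x\ge g$.

By (3.4) again, $y-e^j\in\Omega$ whenever $y_j>0$. So $\Omega\cup\{y\}$ is coordinate convex. But $L_g(\Omega\cup\{y\})=w(y)(R\cdot y-g)>0$, a contradiction. □

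REMARK 3.1. Theorem 3.4 of Carrizosa et al. (1998) follows from the same argument. Suppose a static policy has $p_i<1$ and $p_j>0$ with $i<j$. Split each of these two groups into an admitted and a rejected part. Apply Lemma 3.1 to the rejected part of $i$ and the admitted part of $j$. The new policy is static, and it is strictly better by the proof of Lemma 3.2. Hence, at a static optimum, $p_j>0$ forces $p_i=1$ for all $i<j$.

Because of (3.2), the argument is not confined to the Erlang model.

COROLLARY 3.1. *(a) Consider a processor-sharing $M/G/1/\infty$ queue with the same groups and rewards. Let the holding cost rate be $C(|x|)$, where $C$ is nondecreasing and unbounded and $C(0)=0$. Among stable balanced policies, a deterministic $c\mu$-rule is optimal.*

*(b) In the loss model, replace the constraint $|x|\le c$ by $x\in S$, where $S$ is finite and coordinate convex. Let $i<j$, and suppose that $x+e^j\in S$ always implies $x+e^i\in S$. Then every optimal balanced policy has $p_i(x)\ge p_j(x)$ wherever $\Gamma(x)>0$.*

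The hypothesis of (b) holds in a loss network when group $i$ needs no more of any resource than group $j$.

PROOF. (a) The stationary distribution is proportional to $|x|!\,w(x)\Gamma(x)$ (Bonald and Proutière 2002, Zachary 2007). The net reward rate is $R\cdot x/|x|-C(|x|)$, taken as $0$ at $x=0$. Rejecting everyone earns $0$, and the net reward rate is negative for all large $|x|$. Deleting those states does not lower a nonnegative value. So the problem is finite, and it has a deterministic optimum $\Gamma$, as in Theorem 2.1.

Let $i<j$. By (3.2), $\Gamma'$ gives the same distribution of $|x|$ as $\Gamma$, and hence the same holding cost. Apply (3.1) to $\varphi(x)=(R\cdot x)\mathbf 1_{\{|x|=k\}}$ for each $k$. It shows that $\Gamma'$ is strictly better unless $\Gamma(x+e^i)\ge\Gamma(x+e^j)$ for all $x$.

(b) If $a>b$ and $\Gamma(z^{ba})>0$, then both $z^{ba}$ and $z^{ab}$ lie in $S$. Taking $\varphi$ in (3.1) to be the indicator of a point outside $S$ shows that $\Gamma'$ vanishes there. Now argue as in Lemma 3.2. □

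We next measure the improvement over the static rule. The upper bound below is the one Elmachtoub and Shi (2023) obtain for arbitrary dynamic pricing policies. What we add is that balanced $c\mu$-rules already approach it.

THEOREM 3.2. *Let $c\ge2$. The supremum of $g/g^S$ over all systems with $c$ servers is $1/\Psi_c(c-1)$, and two groups suffice to approach it. Furthermore, $g>g^S$ whenever the optimal static policy is randomized.*

The supremum is $5/4$ for $c=2$ and $19/15$ for $c=3$.

The last result of this section shows that Theorem 3.1 does not extend to all dynamic policies, whatever index is used.

THEOREM 3.3. *For every $c\ge80$ there is a system with two groups and exponential service times with the following property. Every stationary policy that maximizes the average reward over all admission policies, balanced or not, has recurrent states $x$ and $y$ with*

$$p_1(x)=1,\quad p_2(x)=0,\qquad p_1(y)=0,\quad p_2(y)=1 .$$

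*In particular, neither group is preferred.*

Both theorems are proved in the appendix.

## 4. Finding an Optimal Admission Policy

Theorem 3.1 leads to explicit inequalities for the optimal region. Let $g_j(m)$ be the optimal value of (P) with $m$ servers and only the groups $1,\dots,j$, where $g_0(m)=g_j(0)=0$. Put

$$h_j(m)=\max_{0\le l\le m}\{lR_j+g_{j-1}(m-l)\}.$$

Let $D_j(m,\gamma)$ be the set of $x\in\mathbb N^j$ with $|x|\le m$ and

$$\sum_{k=i}^jR_kx_k+h_i\Big(m-\sum_{k=i}^jx_k\Big)\ge\gamma,\qquad i=1,\dots,j. \tag{4.1}$$

Call a sequence *unimodal* if its upper level sets are intervals.

THEOREM 4.1. *(a) For every system, $\Omega^*\subseteq D_n(c,g)$.*

*(b) Suppose that $m\mapsto g_{j-1}(m)-mR_j$ is unimodal on $\{0,\dots,c\}$ for each $j$ with $3\le j\le n-1$. Then*

$$\Omega^*=\{x\in D_n(c,g):x_n\le l^*\},\qquad\text{where } l^*=\max\{x_n:x\in\Omega^*\}.$$

The proof is deferred to the appendix. We do not claim that the hypothesis of (b) always holds, but it is void when $n\le3$.

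COROLLARY 4.1. *If $n=3$, then*

$$\Omega^*=\{x:\ |x|\le c,\ \ x_3\le l^*,\ \ R_2x_2+R_3x_3+h_2(c-x_2-x_3)\ge g\},$$

*where $h_2(m)=\max_{0\le l\le m}\{lR_2+R_1\rho_1\Psi_{m-l}(\rho_1)\}$.*

PROOF. Theorem 3.1 gives $g_1(m)=R_1\rho_1\Psi_m(\rho_1)$. Since $h_2(m)\le mR_1=h_1(m)$, inequality $i=1$ of (4.1) follows from inequality $i=2$. Inequality $i=3$ involves only $x_3$, and it holds for $x_3\le l^*$ by Theorem 4.1(a). □

As $l^*$ and $g$ vary, there are only $O(c^3)$ sets of this form. Comparing them solves the three-group problem exactly.

Now let $c=2$, with $n$ arbitrary. By Theorem 3.1, the empty system admits the groups $1,\dots,k$ for some $k$. Each state $e^a+e^b$ with $a,b\le k$ can be added or removed freely. It therefore belongs to $\Omega^*$ exactly when $R_a+R_b\ge g$.

For each $k$, let $\gamma_k$ be the unique root of the piecewise linear equation

$$\sum_{a\le k}\rho_a(R_a-\gamma)+\frac12\sum_{a,b\le k}\rho_a\rho_b\,(R_a+R_b-\gamma)^+=\gamma .$$

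Each $\gamma_k$ is the value of a coordinate convex set, and one of them is the value of $\Omega^*$. Hence $g=\max_k\gamma_k$.

EXAMPLE 4.1. In Example 4.1 of Carrizosa et al. (1998), $c=3$, $n=8$, $\lambda_i=\Delta_i=1$ and $s_i=i^3/10$. The optimal static policy admits groups 1 and 2, admits group 3 with probability about $0.18$, and earns $1.92477$. Keep the other decisions, but give an idle server to a 3-customer exactly when no 3-customer is in service. This deterministic $c\mu$-rule earns $17.175/8.65\approx1.9855$, whatever the service-time distributions.

## 5. Conclusions

The $c\mu$ ranking of Carrizosa et al. remains optimal among all balanced state-dependent policies, for any numbers of groups and servers. The same holds for the processor-sharing $M/G/1/\infty$ queue with holding costs as in Corollary 3.1. In the loss model the resulting rule needs no randomization, and for $c\ge2$ it can beat the best static rule by any factor below $1/\Psi_c(c-1)$.

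Among unrestricted policies, no fixed ranking need be optimal. We have not determined the smallest number of servers for which a preferred group can fail to exist. An unconditional explicit description of $\Omega^*$ for four or more groups and general $c$ also remains open.

## Appendix

PROOF OF THEOREM 3.2. Let $N_t$ be a Poisson variable with mean $t$, conditioned to be at most $c$. It is stochastically increasing in $t$. Hence $\Psi_c(t)=P(N_t<c)$ is nonincreasing, and

$$(1+t)\Psi_c(t)=E\min(N_t+1,c)\quad\text{is nondecreasing in }t. \tag{A.1}$$

*Upper bound.* We use the static policy of Besbes et al. (2022) and Elmachtoub and Shi (2023). Under an optimal balanced policy, let $\alpha>0$ be the probability that some server is idle. Let $y_i$ be the mean number of $i$-customers in service. Then $y_i\le\alpha\rho_i$, $\sum_iy_i\le c-\alpha$ and $g=R\cdot y$.

The static policy $p_i=y_i/(\alpha\rho_i)$ has offered load at most $t=c/\alpha-1$, and $t\ge c-1$. By (A.1), it earns at least

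$$g\,\Psi_c(t)/\alpha=g\,(1+t)\Psi_c(t)/c\ge g\,\Psi_c(c-1).$$

*Sharpness.* The function $1/\Psi_c$ is convex (Lemma 7.1 of Carrizosa et al. 1998), and it is larger at $c-1$ than at $0$. Its tangent at $c-1$ thus has the form $\sigma(K+t)$ with $\sigma>0$. Differentiating (A.1) at $c-1$ gives $K\ge1$. Convexity gives

$$(K+t)\Psi_c(t)\le1/\sigma=(K+c-1)\Psi_c(c-1)\qquad\text{for all }t\ge0.$$

For $0<\eta<1$ take $\rho_1=\eta$, $R_1=K/\eta$, $\rho_2=1/\eta$ and $R_2=1$. A static policy earns at most $(K+t)\Psi_c(t)$, where $t=\rho_2p_2$. So $g^S\le(K+c-1)\Psi_c(c-1)$.

Under $\Omega=\{x:|x|\le c,\ x_2\le c-1\}$, the probability of the state $(0,c-1)$ tends to $1$ as $\eta\to0$. In the limit, group 1 earns $K$ and group 2 earns $c-1$. Hence $\liminf_{\eta\to0}g/g^S\ge1/\Psi_c(c-1)$.

*Strictness.* Suppose that a randomized static optimum has value $g$. By Remark 3.1 and (3.3), it has the form $(1,\dots,1,q,0,\dots,0)$, with $0<q<1$ in some position $k\ge2$. By Theorem 2.1, all its level sets are optimal. They are obtained from its support by imposing $x_k\le l$, for $l=0,\dots,c$.

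It follows that $L_g$ vanishes on each slice $x_k=l$ of the support. With $t=\sum_{i<k}\rho_i$, this says

$$lR_k+\Psi_{c-l}(t)\sum_{i<k}R_i\rho_i=g,\qquad l=0,\dots,c.$$

Thus $\Psi_m(t)$ is linear in $m\in\{0,\dots,c\}$. This contradicts $\Psi_0=0$ and $\Psi_2(t)<2\Psi_1(t)$. □

PROOF OF THEOREM 3.3. *The system.* Put $M=100c^2(c+1)$ and $\delta=1/(100c)$. With $\mu_i=1/s_i$, take

$$\mu_1=M,\quad\lambda_1=20M,\quad\Delta_1=2/M,\qquad\mu_2=\Delta_2=1 .$$

Then $R_1=2$ and $R_2=1$. Let $a(m)=20\Psi_m(20)$ and $d(m)=2a(m)-m-1$.

In an Erlang system with load 20 and 10 servers, the probabilities of successive numbers of idle servers have ratio at most $1/2$. The mean number of idle servers is therefore at most 1, so $a(10)\ge9$. With 38 servers the blocking probability is at most $\prod_{l=30}^{38}(20/l)<1/80$, so $a(38)\ge19.75$. Since $a$ is concave,

$$d(10)\ge7,\qquad d(m)\ge1/2\quad\text{for }10\le m\le38. \tag{A.2}$$

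Let $G$ be the optimal average reward over all policies. It is continuous in $\lambda_2>0$, being the maximum of the rewards of finitely many deterministic stationary policies. Clearly $G\le40+\lambda_2$. As $\lambda_2\to\infty$, the reward of the coordinate convex policy $\{|x|\le c,\ x_2\le c-10\}$ tends to $c-10+2a(10)\ge c+8$. We can therefore fix $\lambda_2$ so that

$$G=c+1,\qquad\text{and then}\qquad\lambda_2\ge c-39 .$$

*The optimality equation.* The empty state is reachable under every policy. By the standard theory of finite unichain models (Puterman 1994), some limit $V$ of relative discounted value functions satisfies

$$G=R\cdot x+\sum_i\lambda_iv_i(x)^+-\sum_i\mu_ix_iv_i(x-e^i),\qquad v_i(x)=V(x+e^i)-V(x). \tag{A.3}$$

The first sum is omitted when $|x|=c$. Averaging (A.3) over the stationary distribution of an optimal stationary policy gives the usual conditions. At each recurrent state with an idle server, $p_i(x)=1$ if $v_i(x)>0$, and $p_i(x)=0$ if $v_i(x)<0$.

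A system started at $x$ can imitate one started at $x+e^i$, losing only the reward of the extra customer. Hence $v_i(x)\le R_i/\mu_i=\Delta_i$. Now (A.3) can be written as a sum of nonnegative terms:

$$G=\sum_i\lambda_iv_i(x)^++\sum_i\mu_ix_i\big[\Delta_i-v_i(x-e^i)\big].$$

It follows that $\Delta_1-G/M\le v_1\le\Delta_1$ wherever $v_1$ is defined. Also, for $|x|\le c-2$,

$$v_2(x+e^1)-v_2(x)=v_1(x+e^2)-v_1(x).$$

Therefore, for any two states $(l,k)$ and $(l',k)$ with an idle server,

$$|v_2(l,k)-v_2(l',k)|\le cG/M=\delta. \tag{A.4}$$

Fix $1\le k\le c$. In (A.3), replace $v_1^+$ by $v_1$ and $v_2^+$ by $0$. Then average over the states $(l,k)$, $0\le l\le c-k$, with weights proportional to $20^l/l!$. The terms in $v_1$ cancel by detailed balance. What remains shows that the average of $v_2(l,k-1)$ is at least $d(c-k)/k$. By (A.4),

$$v_2(l,k-1)\ge d(c-k)/k-\delta,\qquad0\le l\le c-k. \tag{A.5}$$

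Together with (A.2), this gives

$$v_2(l,k)>0\qquad\text{for }c-39\le k\le c-11,\quad l+k<c. \tag{A.6}$$

*The state $x$.* Fix an optimal stationary policy. Let $k^*$ be the largest number of 2-customers in a recurrent state. All states $(0,k)$ with $k\le k^*$ are recurrent, and $p_2(0,k^*)=0$. From $G\le40+k^*$ we get $k^*\ge c-39$. By (A.6), it follows that $k^*\ge c-10$.

Group 2 is admitted with positive probability at some recurrent state $(l,k^*-1)$. So $v_2(0,k^*-1)\ge-\delta$ by (A.4). At $x=(0,k^*)$, the first sum in (A.3) thus equals

$$G-k^*+k^*v_2(0,k^*-1)\ge1-c\delta>0 .$$

Hence $k^*<c$. Since $v_2(x)\le0$, we must have $v_1(x)>0$. So $p_1(x)=1$ and $p_2(x)=0$.

*The state $y$.* Let $k=c-11$. By (A.2), (A.5) and $c\ge80$,

$$\lambda_2v_2(l,k)\ge(c-39)\Big(\frac7{c-10}-\delta\Big)\ge4.09,\qquad0\le l\le10 .$$

Average (A.3) over the states $(l,k)$, $0\le l\le10$, with weights proportional to $20^l/l!$. Replace $v_1^+$ by $v_1$ for $l<10$ and by $0$ for $l=10$. The terms in $v_1$ cancel again, and (A.4) yields

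$$G\ge2a(10)+k+4.09-k\big[v_2(11,k-1)+\delta\big]\ge22.08+k-k\,v_2(11,k-1).$$

At the full state $(11,k)$, equation (A.3) reads

$$G=22+k-11M\,v_1(10,k)-k\,v_2(11,k-1).$$

Comparing the two gives $v_1(10,k)<0$.

The state $(0,k)$ is recurrent. If $p_1(l,k)>0$ for all $l\le10$, then $(10,k)$ would be recurrent with $p_1>0$ and $v_1<0$, which is impossible. Let $l\le10$ be the least value with $p_1(l,k)=0$. Then $y=(l,k)$ is recurrent, and $p_2(y)=1$ by (A.6). □

PROOF OF THEOREM 4.1. Consider the system with groups $1,\dots,j$ and $m$ servers. For $j=0$ it has a single state, of weight 1 and reward 0. Call a coordinate convex set $\Omega$ of this system *$(m,\gamma)$-tight* if, for each $i\le j$,

$$x\in\Omega,\quad x_1=\cdots=x_{i-1}=0,\quad x+e^i\notin\Omega\quad\Longrightarrow\quad R\cdot x+g_{i-1}(m-|x|)\ge\gamma. \tag{A.7}$$

*Step 1. If $\gamma\le g_j(m)$, every set $\Omega$ maximizing $L_\gamma$ is tight and has $L_\gamma(\Omega)\ge0$.*

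The second claim follows from the definition of $g_j(m)$. For the first, let $x$ and $i$ be as in (A.7). By Lemma 3.2, $x+e^k\notin\Omega$ for all $k\ge i$. So $U=\{y\in\Omega:y\ge x\}$ has the form $x+\Omega'$, where $\Omega'$ is coordinate convex for the groups $1,\dots,i-1$ and $m-|x|$ servers.

The set $\Omega\setminus U$ is coordinate convex or empty. In either case $L_\gamma(\Omega\setminus U)\le L_\gamma(\Omega)$, so $L_\gamma(U)\ge0$. Since $w(x+y')=w(x)w(y')$ for $y'\in\Omega'$, this means $R\cdot x+F(\Omega')\ge\gamma$. That implies (A.7).

*Step 2. A tight set is contained in $D_j(m,\gamma)$.*

Given $y\in\Omega$ and $i\le j$, set the first $i-1$ coordinates of $y$ to zero. Then add $i$-customers for as long as the state stays in $\Omega$. Applying (A.7) to the resulting state gives inequality $i$ of (4.1) for $y$.

Steps 1 and 2 prove (a). From now on assume the hypothesis of (b). Unimodality also holds for $j=1$, trivially, and for $j=2$, because $g_1(m)=R_1\rho_1\Psi_m(\rho_1)$ is concave.

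*Step 3. For $j\le n-1$, $m\le c$ and any $\gamma$, every $(m,\gamma)$-tight set satisfies $L_\gamma(\Omega)\le L_\gamma(D_j(m,\gamma))$.*

We use induction on $j$. For $j=0$ the two sets coincide. For $j\ge1$, put $u(l)=lR_j+g_{j-1}(m-l)$, and let $l_0$ be the largest value of $x_j$ in $\Omega$. By (A.7), $u(l_0)\ge\gamma$. Let $l_1\ge l_0$ be the largest $l\le m$ with $u(l)\ge\gamma$.

The slice $x_j=l$ of $D_j(m,\gamma)$ is $D_{j-1}(m-l,\gamma-lR_j)$ for $l\le l_1$, and it is empty for $l>l_1$. The value $L_\gamma$ of a set is the sum over $l$ of $\rho_j^l/l!$ times the value $L_{\gamma-lR_j}$ of its slice. We compare the slices in two ranges.

* For $l\le l_0$, the slice of $\Omega$ is $(m-l,\gamma-lR_j)$-tight. By induction, its value is at most that of the slice of $D_j(m,\gamma)$.
* For $l_0<l\le l_1$, the slice of $\Omega$ is empty, and unimodality gives $u(l)\ge\gamma$. Step 1 then supplies an $(m-l,\gamma-lR_j)$-tight set of nonnegative value. By induction, the slice of $D_j(m,\gamma)$ has nonnegative value.

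Summing over $l$ completes the step.

*Step 4.* Let $\tilde\Omega=\{x\in D_n(c,g):x_n\le l^*\}$. It contains $\Omega^*$ by (a). It is coordinate convex, because $h_i(m+1)\ge h_i(m)+R_i$ and $R_i\ge R_k$ for $k\ge i$.

For $l\le l^*$, the slice $x_n=l$ of $\tilde\Omega$ is $D_{n-1}(c-l,g-lR_n)$. The corresponding slice of $\Omega^*$ is $(c-l,g-lR_n)$-tight. Step 3 gives $L_g(\tilde\Omega)\ge L_g(\Omega^*)=0$. So $\tilde\Omega$ is optimal, and it equals $\Omega^*$ because $\Omega^*$ is the largest optimal set. □
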